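# On the price of non-improvability of full-memory strategies in problems of optimization of the guaranteed result

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is controlled under an unobserved disturbance that ranges over an $L_2$-compact set. Serkov proved that full-memory strategies then guarantee, in the limit, the same result as quasi-strategies. We study how fast this limit can be approached when the compact set is a Hölder ball of order $\alpha$, in the worst case over Lipschitz problems with $p$-dimensional control and $q$-dimensional disturbance. Let $D$ be the median of $1/\alpha$, $q$ and $p+1/\alpha$. Scalar examples force every deterministic feedback to lose an amount of order $\delta^{1/D}$ if its switchings are at least $\delta$ apart, and of order $h^{1/(D+1)}$ if the state is measured with error $h$. With $N$ freely timed switchings the lower bound is $N^{-1/S}$, for an explicit $S\le D$. If the velocity sets are convex or the relevant exponent ($D$ or $S$) is at least 2, these bounds are attained: the first two up to a constant factor (a logarithmic one if $\alpha q=1$), and the third up to a logarithmic factor.

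## 1. Introduction

Our subject belongs to the game-theoretical theory of guaranteed control [1, 2]. When the saddle point condition in the small game fails, a controller who sees the current disturbance, and so can use quasi-strategies, may guarantee more than one who sees only the motion. A compactness constraint on the disturbances removes this advantage in the limit of arbitrarily fast switching and exact measurement. We ask how much of the advantage remains before the limit.

Kryazhimskii [3] proved the non-improvability of full-memory strategies against $L_2$-compact constraints for systems in which the disturbance can be recovered from the velocity. Serkov [4] removed this assumption for continuous cost functionals. His strategy runs through an $\varepsilon$-net of test controls at every step and applies dynamical inversion [5]. In [6, §4] he singled out the growth of this net as an obstacle to implementation, and avoided it under additional structural assumptions. Gomoyunov and Serkov [7, 8] gave further constructions of optimal strategies. To our knowledge, no lower estimates of the necessary switching rate or measurement accuracy were known, nor were the optimal orders of convergence.

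Related questions arise in other fields. Ho, Le, Doyle and Yue [9] bound the number of mistakes of a controller that follows a data-consistent estimate of a constant unknown parameter. Minimax rates for non-stationary Lipschitz bandits [10] concern random rewards and do not involve the dimension of a hidden parameter.

In this work we obtain lower estimates for Lipschitz problems with Hölder disturbances that hold for all deterministic full-memory feedbacks (Theorem 1). We also show that their exponents are exact if the velocity sets are convex or the exponent is at least 2 (Theorem 2). One consequence concerns the case $q>\max\{p,1/\alpha\}$. There, on the worst convex problems, every scheme whose switching instants are fixed in advance, including that of [4], needs polynomially more switchings than a scheme that chooses them on-line.

The examples are in the spirit of games with an invisible evader [11]. The upper estimates use extremal shift with a guide [1, 7] and surrogate disturbances [3, 4]. They also draw on consistent models with a packing argument [9], ordered search through hypotheses [12], and the halving idea [13].

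## 2. Definitions

Consider the system
$$\dot x(t)=f(t,x(t),u(t),v(t)),\qquad t\in T=[0,1],\qquad x(0)=z_0\in\mathbb R^n. \tag{1}$$
Controls and disturbances are measurable functions with values in nonempty compact sets $\mathcal P\subseteq[0,1]^p$ and $\mathcal Q\subseteq[0,1]^q$. We use the Euclidean norm $\|\cdot\|$ in $\mathbb R^n$ and the maximum norm $|\cdot|$ in $\mathbb R^p$ and $\mathbb R^q$. The controller minimizes a functional $\gamma:C(T;\mathbb R^n)\to\mathbb R$.

These data form a *Lipschitz problem* with constant $L$ if $\|f\|\le L$, the function $f$ is $L$-Lipschitz in each argument, and $\gamma$ is $L$-Lipschitz. The problem is *convex* if all the sets $f(t,x,\mathcal P,v)$ are convex.

A *quasi-strategy* is a map from disturbances to controls such that, for every $t$, disturbances coinciding on $[0,t]$ have images coinciding on $[0,t]$. Let $\Gamma_{\rm Q}$ be the infimum over quasi-strategies of the supremum of $\gamma$ over all disturbances.

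A *full-memory feedback* $U$ consists of an arbitrary finite partition $(t_i)$ of $T$ and maps that assign to each element of $C([0,t_i];\mathbb R^n)$ a control on $[t_i,t_{i+1})$. It turns an observed signal $\xi\in C(T;\mathbb R^n)$ into a control $U[\xi]$.

For $h\ge0$, an *$h$-motion* is a solution $x$ of (1) with $u=U[\xi]$ for some $\xi$ satisfying $\|\xi-x\|_C\le h$. For $h=0$ this is the usual step-by-step motion, which is unique for each $v$. The *loss* of $U$ against a set $\mathbf V$ of disturbances is
$$\mathcal L(U,\mathbf V,h)=\sup\{\gamma(x):\ x\text{ is an $h$-motion for some }v\in\mathbf V\}-\Gamma_{\rm Q}.$$

For $\alpha\in(0,1]$ and $\Lambda\ge1$, let $\mathbf V_{\alpha,\Lambda}$ be the $L_2$-compact set of disturbances with $|v(t)-v(s)|\le\Lambda|t-s|^\alpha$.

Suppose that all the controls $U[\xi]$ are piecewise constant and right-continuous. We say that $U$ *has at most $N$ switchings* if each $U[\xi]$ has at most $N$ jumps. We call $U$ *$\delta$-slow* if at least one of the following holds:

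- any two jumps of any $U[\xi]$ are at least $\delta$ apart (dwell time);
- the jumps of all the $U[\xi]$ lie in one set of at most $1/\delta$ points (fixed schedule).

Put $\beta=1/\alpha$, $b=2^q$, and
$$D=\max\{\beta,\min\{q,p+\beta\}\},\qquad S=\beta+\min\{p,q\}\max\{0,1-\beta/q\}.$$
If $q\le\max\{p,\beta\}$, then $S=D$. Otherwise $S=p+\beta-p\beta/q=q-(q-p)(q-\beta)/q$, so $S<D$. In all cases $S\ge\beta$ and $S\ge\min\{p,q\}$.

The letters $c$ and $C$ denote positive constants that depend only on $p,q,\alpha,\Lambda,L$.

## 3. The price of non-improvability against Hölder disturbances

All our examples have the form
$$\dot x=g(u,v),\quad x(0)=0\in\mathbb R,\quad \gamma(x)=x(1),\quad \mathcal P=[0,1]^p,\quad \mathcal Q=[0,1]^q. \tag{2}$$
The disturbance moves among coloured cells, and the controller can stop the growth of $x$ by guessing the current colour. The colouring will allow the disturbance to avoid the guesses while producing a signal that is fixed beforehand and so reveals nothing.

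Formally, take $\varepsilon>0$ and positive integers $m,K$ with $2^{m+1}\varepsilon\le1$ and $K\le\lceil(2\varepsilon)^{-p}\rceil$. Divide a cube of side $2^{m+1}\varepsilon$ in $\mathcal Q$, called the *board*, into $b^m$ *cells* of side $2\varepsilon$. Choose points $u^1,\dots,u^K\in\mathcal P$ at mutual distances at least $2\varepsilon$. Given a colouring $\chi$ of the cells by $1,\dots,K$, set
$$g(u,v)=\min\{\operatorname{dist}(v,\partial Z),\ |u-u^{\chi(Z)}|\}\quad\text{for $v$ in a cell $Z$}, \tag{3}$$
and set $g=0$ off the board.

Then $0\le g\le\varepsilon$, and $g$ vanishes on the cell boundaries and is 1-Lipschitz in each argument. The problem is convex, since $g(\mathcal P,v)$ is an interval. Also $\Gamma_{\rm Q}=0$, since a quasi-strategy can answer $v(t)\in Z$ by $u^{\chi(Z)}$.

**Theorem 1.** *For all $p,q\ge1$ and $\alpha\in(0,1]$ there is $c>0$ with the following properties.*

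*(a) For each $\delta\in(0,1]$ there is a problem (2), (3) in which every $\delta$-slow feedback satisfies $\mathcal L(U,\mathbf V_{\alpha,1},0)\ge c\,\delta^{1/D}$.*

*(b) For each $h\in(0,1]$ there is such a problem in which every feedback satisfies $\mathcal L(U,\mathbf V_{\alpha,1},h)\ge c\,h^{1/(D+1)}$.*

*(c) For each $N\ge1$ there is such a problem in which every feedback with at most $N$ switchings satisfies $\mathcal L(U,\mathbf V_{\alpha,1},0)\ge c\,N^{-1/S}$.*

*Moreover, a single convex Lipschitz problem (2) serves for all $\delta,h,N$ if each right-hand side $c\rho$ is replaced by $c\rho/\ln^{2q}(2/\rho)$.*

For the converse estimates, put $\psi(\rho)=\rho$ if $\alpha q\ne1$, and $\psi(\rho)=\rho\ln^3(2/\rho)$ if $\alpha q=1$.

**Theorem 2.** *Consider any Lipschitz problem. In (a) and (b), assume that it is convex or that $D\ge2$. In (c), assume that it is convex or that $S\ge2$.*

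*(a) For $\delta\in(0,1]$ and $h\in[0,1]$ there is a feedback with*
$$\mathcal L(U,\mathbf V_{\alpha,\Lambda},h)\le C\,\psi\big(\max\{\delta^{1/D},h^{1/(D+1)}\}\big).$$
*It uses a uniform partition with step at least $\delta$, reads the signal only at the nodes, and holds the control constant between them.*

*(b) For $h=0$, the feedback in (a) can be chosen independently of $\alpha$ and $\Lambda$.*

*(c) For $N\ge1$ there is a feedback with at most $N$ switchings and $\mathcal L(U,\mathbf V_{\alpha,\Lambda},0)\le CN^{-1/S}\ln^2(2N)$.*

Part (b) keeps a feature of the setting of [3, 4]: the controller need not know the constraint. The proofs occupy the next two sections.

**Example.** Let $p=2$, $q\ge3$ and $\alpha=1$, so that $D=3$ and $S=3-2/q$. In the worst case, a loss of at most $\varepsilon$ requires measurements accurate to order $\varepsilon^4$, however fast the control switches. With exact measurements, order $\varepsilon^{-3}$ scheduled switchings are necessary and sufficient. If the switching instants are chosen on-line, this number falls to $\varepsilon^{-3+2/q}$, up to a logarithmic factor.

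**Remark.** We do not determine the logarithmic factors. Nor do we determine the exact order for nonconvex problems when the relevant exponent is below 2. This last case does not occur if $p,q\ge2$ or if $\alpha\le1/2$.

## 4. Proof of Theorem 1

A control value $u$ *probes* the colour $j$ if $|u-u^j|<\varepsilon$. Each value probes at most one colour.

An *excursion* with profile $\varphi(t)\in[0,\varepsilon]$ into a cell $Z$ with centre $z$, from a vertex $o$ of $Z$, is the path $v(t)=o+\varphi(t)(z-o)/\varepsilon$. During an excursion $0\le\dot x\le\varphi$, and $\dot x=\varphi$ whenever $\chi(Z)$ is not probed. If $q\ge2$, then $\dot x=0$ while $v$ moves along the edges of cells.

A *tent* on an interval is a function that vanishes at the endpoints and is linear on each half. An *$\ell$-cube* is a dyadic subcube of the board consisting of $b^\ell$ cells. An *$\ell$-block* is a set of all integers $s$ with a given value of $\lfloor s/b^\ell\rfloor$.

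**Lemma 1.** *Let $k,\nu$ be positive integers with $K\ge3b^2k$ and $\nu k\le b^m/2$. There is a colouring $\chi$ such that, for any sets $X_0,\dots,X_{\nu-1}$ of at most $k$ colours each, there are cells $Z_0,\dots,Z_{\nu-1}$ satisfying:*

*(i) $\chi(Z_s)\notin X_s$ for all $s$;*

*(ii) for each $\ell\le m$, the cells with indices in one $\ell$-block lie in one $\ell$-cube.*

*Proof.* It suffices to treat sets of exactly $k$ colours. Fix such a sequence and put $X_s=\varnothing$ for $\nu\le s<b^m$. Colour the cells independently and uniformly at random.

We define when a pair ($\ell$-cube, $\ell$-block) is *bad*. A pair $(Z,\{s\})$ is bad if $\chi(Z)\in X_s$. A pair $(B,I)$ of level $\ell+1$ is bad if there is an $\ell$-block $I'\subset I$ such that $(B',I')$ is bad for all $b$ of the $\ell$-cubes $B'\subset B$. If the single pair of level $m$ is not bad, then descending through pairs that are not bad gives cells satisfying (i) and (ii).

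Let $\pi_\ell$ be the largest probability that a given pair of level $\ell$ is bad. Then $\pi_0\le k/K$. Distinct $\ell$-cubes are coloured independently, so $\pi_{\ell+1}\le b\pi_\ell^b$. Since $b\ge2$, this gives $b\pi_{\ell+1}\le(b\pi_\ell)^b$, and hence $\pi_m\le(bk/K)^{b^m}$.

The number of sequences $(X_s)$ is $\binom Kk^\nu\le(eK/k)^{b^m/2}$. Thus the colouring fails for some sequence with probability at most $(eb^2k/K)^{b^m/2}<1$. ∎

Suppose for the moment that $q>\beta$, so that $q\ge2$. Set
$$H=(16q\varepsilon)^\beta,\qquad A=1+\sum_{\ell\ge0}2^{(\beta-q)\ell},\qquad \nu=\lfloor1/(AH)\rfloor .$$
For $s\ge1$ let $\ell(s)$ be the largest $\ell$ such that $b^\ell$ divides $s$. Starting at time $0$, lay out consecutive intervals $I_0,J_1,I_1,\dots,J_{\nu-1},I_{\nu-1}$, where $I_s$ has length $H$ and $J_s$ has length $2^{\beta\ell(s)}H$. At most $\nu b^{-\ell}$ indices have $\ell(s)=\ell$, so the total length is at most $A\nu H\le1$.

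Let $\nu\le b^m$, and let cells $Z_s$ satisfy (ii). Define a disturbance as follows.

- On $I_s$ it makes an excursion into $Z_s$ from the vertex with the least coordinates. The profile is a tent of some height in $[0,\varepsilon]$.
- On $J_s$ it passes between the chosen vertices of $Z_{s-1}$ and $Z_s$, at constant speed along a shortest path of edges.
- After $I_{\nu-1}$ it is constant.

**Lemma 2.** *Every such disturbance belongs to $\mathbf V_{\alpha,1}$.*

*Proof.* By (ii), $Z_{s-1}$ and $Z_s$ lie in one $(\ell(s)+1)$-cube. The path on $J_s$ stays in this cube and has length at most $4q2^{\ell(s)}\varepsilon$. Its speed is therefore at most $4q\varepsilon2^{(1-\beta)\ell(s)}/H$. On $I_s$ the speed is at most $2\varepsilon/H$. Thus for $0<t'-t\le H$,
$$|v(t')-v(t)|\le4q\varepsilon(t'-t)/H\le(t'-t)^\alpha.$$

Otherwise choose $j\ge1$ with $2^{\beta(j-1)}H\le t'-t<2^{\beta j}H$. Call $J_s$ *long* if $\ell(s)\ge j$. Two long intervals are separated by a time of at least $b^jH>t'-t$, so $[t,t']$ meets at most one of them. The displacement during its intersection with $[t,t']$ is at most $4q2^j\varepsilon$. On each of the at most two remaining parts of $[t,t']$, the disturbance stays in a cube of side at most $2^{j+1}\varepsilon$. Hence
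$$|v(t')-v(t)|\le(4q+4)2^j\varepsilon\le16q\,2^{j-1}\varepsilon\le(t'-t)^\alpha.\qquad∎$$

**Lemma 3.** *Let $q>\beta$. For every sufficiently small $\varepsilon$ there is a problem (2), (3) in which the loss against $\mathbf V_{\alpha,1}$ is at least $c\varepsilon$ in each of the following cases:*

*(i) $U$ is $\delta$-slow, $\delta\ge C\varepsilon^D$, and $h=0$;*

*(ii) $U$ is arbitrary and $h\ge C\varepsilon^{D+1}$.*

*Proof.* Take the largest admissible $m$, so that $b^m\ge(4\varepsilon)^{-q}$. Put $K=\lceil(2\varepsilon)^{-p}\rceil$ and $k=\lfloor c_1\varepsilon^{\beta-D}\rfloor$. For small $c_1$, the inequality $D\le p+\beta$ gives $K\ge3b^2k$, and the inequality $D\le q$ gives $\nu k\le b^m/2$. Since $D>\beta$, for small $\varepsilon$ we have $k\ge4$, $H/k\le C\varepsilon^D$ and $\nu\ge1/(2AH)$. Fix the colouring from Lemma 1.

Let $U$ be given. In case (i) with a fixed schedule, call $I_s$ *active* if its interior contains at most $2/(\delta\nu)$ scheduled instants. In the other cases call every $I_s$ active. At least $\nu/2$ intervals are active.

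Let $\varphi$ be the tent of height $\varepsilon/2$ on each active interval, and zero elsewhere. Put
$$\xi(t)=\int_0^t\varphi(s)\,ds,\qquad u=U[\xi].$$
Then $\xi(1)\ge\nu\varepsilon H/8\ge\varepsilon/(16A)$. We shall find a disturbance for which $\xi$ is an admissible signal and $x(1)=\xi(1)$.

(i) For active $I_s$, let $X_s$ be the set of colours probed by $u$ in the interior of $I_s$. For the other intervals put $X_s=\varnothing$. Under either form of slowness, $\#X_s\le4AH/\delta+2$, which is at most $k$ when $\delta\ge8AH/k$.

Take the cells given by Lemma 1 and the disturbance with profile $\varphi$. Then $g(u(t),v(t))=\varphi(t)$ almost everywhere, so $\xi$ is itself the motion.

(ii) Let $X_s$ be the set of colours probed on a subset of $I_s$ of measure greater than $H/k$. Then $\#X_s\le k$. Take the cells given by Lemma 1. The set $E_s\subset I_s$ on which $\chi(Z_s)$ is probed has measure at most $H/k$.

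For $a\in[1,2]$, let $g_a(t)$ be the velocity on $I_s$ produced by $u$ and the excursion with profile $a\varphi$. We have
$$\int_{I_s}g_1\le\int_{I_s}\varphi=\frac{\varepsilon H}4\le2\Big(\frac{\varepsilon H}4-\frac{\varepsilon H}{2k}\Big)\le\int_{I_s}g_2 .$$
By continuity, some $a_s\in[1,2]$ gives $\int_{I_s}(\varphi-g_{a_s})=0$. Use the profile $a_s\varphi$ on $I_s$, which Lemma 2 permits. Then $x=\xi$ outside the interiors of the $I_s$.

On $I_s$, the function $\varphi-g_{a_s}$ has zero integral. Its positive part vanishes off $E_s$ and is at most $\varepsilon/2$. Hence $\|x-\xi\|_C\le\varepsilon H/(2k)\le h$. ∎

A controller who times his switchings freely can probe all the colours almost at once, so that case needs a different example.

**Lemma 4.** *Let $m=1$ or $q\ge2$, and let all $K=b^m$ cells have distinct colours. Suppose that $H_1=(q2^{m+1}\varepsilon)^\beta\le1/3$. Then the loss against $\mathbf V_{\alpha,1}$ is at least $\varepsilon/24$ in each of the following cases:*

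*(i) $U$ has at most $(K-1)/(12H_1)$ switchings and $h=0$;*

*(ii) $U$ is arbitrary and $h\ge3H_1\varepsilon$.*

*Proof.* Take $\nu_1=\lfloor1/(3H_1)\rfloor\ge1/(6H_1)$ consecutive half-open periods of length $3H_1$. In the first third of a period, the disturbance goes along edges from the centre of the board to a nearest vertex of a chosen cell. In the second third it makes an excursion whose profile $\varphi$ is a tent of height $\varepsilon$. In the last third it returns. For $m=1$ no travel is needed.

The disturbance stays in a set of diameter at most $H_1^\alpha$, and its speed is at most $H_1^{\alpha-1}$. It therefore belongs to $\mathbf V_{\alpha,1}$. We choose the cells period by period.

(i) Let the motion be defined up to the start $t_*$ of a period. Extend it by $\xi(t)=x(t_*)+\int_{t_*}^t\varphi$, where $\varphi=0$ outside the excursion.

If $U[\xi]$ leaves some colour unprobed during the period, choose the cell of that colour. The motion then coincides with $\xi$ on the period and gains $\varepsilon H_1/2$.

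Otherwise choose the colour whose first probing time $t'$ is the latest. The motion coincides with $\xi$ on $[0,t']$, so the actual control coincides with $U[\xi]$ there. It thus makes at least $K-1$ jumps in $(t_*,t']$. This can happen in at most $\nu_1/2$ periods. Hence $x(1)\ge\nu_1\varepsilon H_1/4\ge\varepsilon/24$.

(ii) Use the delayed signal $\xi(t)=x(\max\{0,t-3H_1\})$, whose error is at most $3H_1\varepsilon$. The control on each period is now determined before the cell is chosen. Since $K\ge2$, some colour is probed on a set carrying at most half of $\int\varphi$. Choosing it gains at least $\varepsilon H_1/4$ in every period. ∎

### 4.1. The proof of Theorem 1

Let $\rho$ stand for $\delta^{1/D}$, $h^{1/(D+1)}$ or $N^{-1/S}$, respectively. Take $\varepsilon$ to be a sufficiently small constant multiple of $\rho$.

If $q\le\beta$, then $D=S=\beta$. A $\delta$-slow feedback has at most $2/\delta$ switchings, so Lemma 4 with $m=1$ gives (a), (b) and (c).

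If $q>\beta$, Lemma 3 gives (a) and (b). For (c), apply Lemma 4 with the largest $m$ such that $2^m\le2^{-p}(6q)^{-1}\varepsilon^{-\min\{p,q\}/q}$. Then $b^m\le(2\varepsilon)^{-p}$, $H_1\le1/3$, and
$$(K-1)/(12H_1)\ge c\,2^{(q-\beta)m}\varepsilon^{-\beta}\ge c\,\varepsilon^{-S}.$$

It remains to construct the single problem. Carry out the constructions above for $\varepsilon=2^{-j}$ and all $j\ge j_0$, with the following changes when $q>\beta$: decrease each $m$ by $\lceil2\log_2j\rceil$, and replace $c_1$ by $c_1(2j^2)^{-q}$.

For large $j_0$, the hypotheses of Lemmas 1 and 4 and the inequality $k\ge4$ still hold. The thresholds for $\delta$, $h$ and $N$ change by factors of at most $Cj^{2q}$. So the $j$th constructions force a loss of at least $c2^{-j}$ whenever $\rho\ge Cj^{2q}2^{-j}$.

For each $j$ there are at most two boards, of side at most $j^{-2}$, so all the boards can be placed disjointly in $\mathcal Q$. The sum of their functions (3) is again 1-Lipschitz in each argument and defines a convex problem with $\Gamma_{\rm Q}=0$. Each of our disturbances stays on one board, so all the estimates persist. The least $j\ge j_0$ with $\rho\ge Cj^{2q}2^{-j}$ satisfies $2^{-j}\ge c\rho/\ln^{2q}(2/\rho)$. ∎

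## 5. Proof of Theorem 2

For an integer $M\ge1$ put $\tau=1/M$ and $\tau_i=i\tau$. Let $\sigma=\tau$ if the problem is convex, and $\sigma=\sqrt\tau$ otherwise. The first lemma is a form of the standard guide construction [1].

**Lemma 5.** *There are maps $\mu_i:\mathcal Q^{i+1}\to\mathcal P$, independent of $\alpha$ and $\Lambda$, with the following property. Let $\bar v_0,\dots,\bar v_{M-1}\in\mathcal Q$ and $u_i=\mu_i(\bar v_0,\dots,\bar v_i)$. Then every solution $x$ of (1), for any control and disturbance, satisfies*
$$\gamma(x)-\Gamma_{\rm Q}\le C\sigma+C\tau\sum_{i<M}\Big\|\frac{x(\tau_{i+1})-x(\tau_i)}\tau-f(\tau_i,x(\tau_i),u_i,\bar v_i)\Big\|. \tag{4}$$

*Proof.* Fix a quasi-strategy that guarantees $\Gamma_{\rm Q}+\tau$. Let $\tilde u$ be its response to the step function $\bar v$ with values $\bar v_i$, and let $w$ be the resulting motion. On $[0,\tau_{i+1})$, the control $\tilde u$ depends only on $\bar v_0,\dots,\bar v_i$.

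Let $y$ be the motion generated by the step functions with values $u_i$ and $\bar v_i$, and put $\Delta_i=y(\tau_i)-w(\tau_i)$. Up to an error of norm at most $L\tau\|\Delta_i\|+C\tau^2$, the increment $\Delta_{i+1}-\Delta_i$ equals
$$\int_{\tau_i}^{\tau_{i+1}}\big[f(\tau_i,y(\tau_i),u_i,\bar v_i)-f(\tau_i,y(\tau_i),\tilde u(t),\bar v_i)\big]\,dt .$$

In the convex case, choose $u_i$ so that this integral vanishes. Then $\|\Delta_{i+1}\|\le(1+L\tau)\|\Delta_i\|+C\tau^2$.

Otherwise let $u_i$ minimize $\langle \Delta_i,f(\tau_i,y(\tau_i),u,\bar v_i)\rangle$ over $u\in\mathcal P$. The integral then has nonpositive inner product with $\Delta_i$, so $\|\Delta_{i+1}\|^2\le(1+2L\tau)\|\Delta_i\|^2+C\tau^2$.

In both cases $\|y-w\|_C\le C\sigma$. The discrete Gronwall inequality bounds $\|x-y\|_C$ by the right-hand side of (4). Since $\gamma$ is Lipschitz and $\gamma(w)\le\Gamma_{\rm Q}+\tau$, (4) follows. ∎

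In parts (a) and (b), the feedback selects $\bar v_i$ at time $\tau_i$ and applies $u_i=\mu_i(\bar v_0,\dots,\bar v_i)$ throughout the step. Put
$$d_i=\frac{\xi(\tau_{i+1})-\xi(\tau_i)}\tau,\qquad f_i(u,w)=f(\tau_i,\xi(\tau_i),u,w),\qquad e_i=\|d_i-f_i(u_i,\bar v_i)\|.$$
For $v\in\mathbf V_{\alpha,\Lambda}$ and a suitable $C_0=C_0(L,\Lambda)$,
$$\|d_i-f_i(u_i,v(\tau_i))\|\le\eta:=C_0(h/\tau+\tau^\alpha). \tag{5}$$
Lemma 5 gives
$$\gamma(x)-\Gamma_{\rm Q}\le C\Big(\sigma+h/\tau+\tau\sum_ie_i\Big). \tag{6}$$

We give two rules for selecting $\bar v_i$. If a rule becomes undefined on some signal, the control is frozen from then on. As we show, this does not happen for $v\in\mathbf V_{\alpha,\Lambda}$.

**Lemma 6.** *There is a rule ensuring $\tau\sum_ie_i\le C(\eta+\tau^{1/(p+\beta)})$ for all $v\in\mathbf V_{\alpha,\Lambda}$.*

*Proof.* Choose any $\bar v_i\in\mathcal Q$ such that
$$\|d_j-f_j(u_j,\bar v_i)\|\le\eta+L\Lambda(\tau_i-\tau_j)^\alpha\quad\text{for all }j<i.$$
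By (5), the point $v(\tau_i)$ satisfies these inequalities. So the choice is possible, and
$$\|f_j(u_j,\bar v_i)-f_j(u_j,v(\tau_i))\|\le2\eta+2L\Lambda(\tau_i-\tau_j)^\alpha .$$
The functions $f_i(u_i,\cdot)$ and $f_j(u_j,\cdot)$ differ by at most $C(\tau_i-\tau_j+h+|u_i-u_j|)$. Hence $e_i\le C(\eta+\zeta_i)$, where $\zeta_0=1$ and
$$\zeta_i=\min_{j<i}\max\{|u_i-u_j|,(\tau_i-\tau_j)^\alpha\}.$$

Cover $T\times[0,1]^p$ by at most $Cr^{-p-\beta}$ boxes with time side $r^\beta$ and other sides $r$. Each box contains at most one pair $(\tau_i,u_i)$ with $\zeta_i>r$. Therefore
$$\tau\sum_i\zeta_i\le\int_0^1\min\{1,C\tau r^{-p-\beta}\}\,dr\le C\tau^{1/(p+\beta)}.\qquad∎$$

**Lemma 7.** *Let $D'=\max\{q,\beta\}$. There is a rule ensuring $\tau\sum_ie_i\le\eta+C\psi(\tau^{1/D'})$ for all $v\in\mathbf V_{\alpha,\Lambda}$.*

*Proof.* 1. *A tree of cubes.* Put
$$\kappa=(q+\beta)/2,\qquad T_\ell=2^{-\lceil\kappa\ell\rceil},\qquad \lambda=2^{-\min\{1,\alpha\kappa\}},$$
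and let $m\ge1$ be least with $\lambda^{D'm}\le\tau$.

The root of the tree is $[0,1]^q$. To obtain the $b$ children of a cube of level $\ell$, enlarge it by $\Lambda T_\ell^\alpha$ in every direction and bisect all its sides. The half-sides thus satisfy $r_0=1/2$ and $r_{\ell+1}=(r_\ell+\Lambda T_\ell^\alpha)/2$.

Number the leaves, that is, the nodes of level $m$, lexicographically by $\theta=0,\dots,b^m-1$. The ancestor of $\theta$ at level $\ell$ then has number $[\theta]_\ell=\lfloor\theta/b^{m-\ell}\rfloor$. Let $\Theta$ be the set of leaves whose enlargement meets $\mathcal Q$. For $\theta\in\Theta$, fix a point $\Phi(\theta)$ in that intersection.

The centre of a cube of level $j$ is at distance $r_j$ from the centre of its parent, and an enlarged leaf has half-side $2r_{m+1}$. Hence
$$[\theta]_{\ell-1}=[\theta']_{\ell-1}\ \Longrightarrow\ |\Phi(\theta)-\Phi(\theta')|\le4R_\ell,\qquad R_\ell=\sum_{j\ge\ell}r_j. \tag{7}$$

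2. *The address of the disturbance.* For $t<1$ put $t^{(\ell)}=T_\ell\lfloor t/T_\ell\rfloor$. Descend from the root, choosing at level $\ell+1$ the first child that contains $v(t^{(\ell+1)})$. Such a child exists because $0\le t^{(\ell+1)}-t^{(\ell)}\le T_\ell$. We arrive at a leaf $\theta^*(t)\in\Theta$ with
$$|v(t)-\Phi(\theta^*(t))|\le4r_{m+1}. \tag{8}$$
The time grids are nested, so $[\theta^*(t)]_\ell$ depends on $t$ only through $t^{(\ell)}$.

3. *The rule.* Start with $\theta_0=\min\Theta$, and use $\bar v_i=\Phi(\theta_i)$. After step $i$, let $\theta_i^+$ be the least $\theta\in\Theta$ with
$$\theta\ge\theta_i,\qquad \|d_i-f_i(u_i,\Phi(\theta))\|\le\eta+4Lr_{m+1}.$$
For $i<M-1$, let $\ell_i$ be the largest $\ell\le m$ with $\tau_i^{(\ell)}=\tau_{i+1}^{(\ell)}$. Let $\theta_{i+1}$ be the least element of $\Theta$ that has the same ancestor at level $\ell_i$ as $\theta_i^+$.

We show by induction that $\theta_i\le\theta^*(\tau_i)$. If this holds for $i$, then by (5) and (8) the leaf $\theta_i^+$ exists and is at most $\theta^*(\tau_i)$. Consequently
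$$[\theta_{i+1}]_{\ell_i}\le[\theta^*(\tau_i)]_{\ell_i}=[\theta^*(\tau_{i+1})]_{\ell_i},$$
and the minimality of $\theta_{i+1}$ gives the claim for $i+1$. So the rule is well defined, and
$$e_i\le\eta+4Lr_{m+1}+L|\Phi(\theta_i)-\Phi(\theta_i^+)|. \tag{9}$$

4. *Counting.* Let $n_\ell$ be the number of steps with $[\theta_i^+]_\ell>[\theta_i]_\ell$. Along the sequence $\theta_0,\theta_0^+,\theta_1,\dots$, the integer $[\cdot]_\ell$ stays in $[0,b^\ell)$. It can decrease only in a passage from $\theta_i^+$ to $\theta_{i+1}$ with $\ell_i=j<\ell$, and then by less than $b^{\ell-j}$. For each $j$ there are at most $1/T_{j+1}$ such passages. This count and the recursion for $r_\ell$ give
$$n_\ell\le C\sum_{j=0}^\ell2^{q(\ell-j)+\kappa j},\qquad r_\ell\le C\sum_{j=0}^\ell2^{-(\ell-j)-\alpha\kappa j}.$$

If $q\ne\beta$, then $\kappa$ lies strictly between $q$ and $\beta$, and so $n_\ell\le C\lambda^{-D'\ell}$ and $R_\ell\le C\lambda^\ell$. Classify the steps by the first level at which the ancestors of $\theta_i$ and $\theta_i^+$ differ. By (7), (9) and $D'>1$,
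$$\tau\sum_ie_i\le\eta+4Lr_{m+1}+4L\tau\sum_{\ell=1}^mn_\ell R_\ell\le\eta+C\tau^{1/D'}.$$

If $q=\beta$, the bounds for $n_\ell$ and $R_\ell$ each acquire a factor $\ell+1$. The same sum then gives $\eta+Cm^3\tau^{1/D'}$, as required. ∎

The last lemma treats freely timed switchings.

**Lemma 8.** *Under the assumption of part (c), for every $\varepsilon\in(0,1/2]$ there is a feedback with at most $C\varepsilon^{-S}\ln(1/\varepsilon)$ switchings and $\mathcal L(U,\mathbf V_{\alpha,\Lambda},0)\le C\varepsilon\ln(1/\varepsilon)$.*

*Proof.* 1. *Preparation.* Take $M=\lceil\varepsilon^{-S}\rceil$, so that $\tau^\alpha\le\varepsilon$ and $\sigma\le\varepsilon$. Let $\mathcal P_\varepsilon\subseteq\mathcal P$ and $\mathcal Q_\varepsilon\subseteq\mathcal Q$ be maximal $\varepsilon$-separated sets, and put
$$K=\min\{\#\mathcal P_\varepsilon,\#\mathcal Q_\varepsilon\}\le C\varepsilon^{-\min\{p,q\}}.$$
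Let $v_i^*$ be a point of $\mathcal Q_\varepsilon$ nearest to $v(\tau_i)$.

At step $i$, for $w\in\mathcal Q_\varepsilon$ let $\pi(w)$ be a point of $\mathcal P_\varepsilon$ nearest to $\mu_i(\bar v_0,\dots,\bar v_{i-1},w)$. The set $\Pi=\pi(\mathcal Q_\varepsilon)$ has at most $K$ elements. For $u\in\Pi$ put
$$G(u,d)=\min_{w':\,\pi(w')=u}\|d-f_i(u,w')\|,\qquad \hat G(u,w)=G(u,f_i(u,w)).$$
Thus $\hat G(\pi(w),w)=0$.

To *test* $u$ means to apply it for a time $\varepsilon\tau/K$ and record the mean velocity $d$. The possible endpoints of tests are included in the partition. While $u$ is applied during step $i$, the velocity is within $\eta_1=C\varepsilon$ of $f_i(u,v_i^*)$. Hence
$$|G(u,d)-\hat G(u,v_i^*)|\le\eta_1. \tag{10}$$

2. *The rule.* Step $i$ starts from the set of candidates
$$F_i=\{w\in\mathcal Q_\varepsilon:\ \operatorname{dist}(w,F_j^+)\le2\varepsilon+\Lambda(\tau_i-\tau_j)^\alpha\ \text{ for all }j<i\},$$
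where the sets $F_j^+$ come from the earlier steps. Set $F=F_i$ and $s_k=2\eta_1(\lfloor\log_2K\rfloor-\lfloor\log_2k\rfloor)$. For $k=1,2,\dots$, test a value $u\in\Pi$ that maximizes the size of the set
$$\{w\in F:\ \hat G(u,w)\le s_k\}. \tag{11}$$

- If $G(u,d)>s_k+\eta_1$, reject $u$, delete the set (11) from $F$, and continue.
- Otherwise hold $u$ until $\tau_{i+1}$. Put $k_i=k$, let $\bar v_i$ be a minimizer in $G(u,d)$, and set $F_i^+=\{w\in F:\hat G(u,w)\le s_k+2\eta_1\}$.

By induction and (10), the point $v_i^*$ belongs to $F_i$, is never deleted, and belongs to $F_i^+$. The largest set (11) is therefore nonempty for $k\le K$. Since $s_k$ does not increase, a rejected value is not tested again in the same step. The value $\pi(v_i^*)$ cannot be rejected. Hence $k_i\le K$.

The tests occupy at most a fraction $\varepsilon$ of the step. The accepted value is $\pi(\bar v_i)$, which is within $\varepsilon$ of $\mu_i(\bar v_0,\dots,\bar v_i)$. So each norm in (4) is at most $C\varepsilon+s_1$, and the loss is at most $C\varepsilon\ln(1/\varepsilon)$.

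3. *Counting.* Let $a=\lfloor\log_2k_i\rfloor$. For $k<2^a$ we have $s_k\ge s_{k_i}+2\eta_1$. At each such test, the set (11) for the eventually accepted value therefore contained $F_i^+$. By maximality, each of these $2^a-1$ tests deleted at least $\#F_i^+$ points. It follows that
$$\#F_i^+\le2^{-a}\,\#F_i\le(2/k_i)\,\#F_i .$$
On the other hand, $\mathcal Q_\varepsilon$ is $\varepsilon$-separated, so for $j<i$,
$$\#F_i\le C\big(1+(\tau_i-\tau_j)\varepsilon^{-\beta}\big)^{\alpha q}\,\#F_j^+ .$$

Let $\nu(k)$ be the number of steps with $k_i\ge k$, and suppose $\nu(k)>0$. Chain the two inequalities along these steps. The time gaps sum to at most 1, so the inequality of arithmetic and geometric means gives
$$1\le\#\mathcal Q_\varepsilon\cdot\Big[\frac Ck\Big(1+\frac{\varepsilon^{-\beta}}{\nu(k)}\Big)^{\alpha q}\Big]^{\nu(k)}.$$
If the bracket is at most $1/2$, then $\nu(k)\le C\ln(1/\varepsilon)$. If it exceeds $1/2$ and $k$ exceeds a suitable constant $k_0$, then $\nu(k)\le C\varepsilon^{-\beta}k^{-\beta/q}$. The number of switchings is thus at most
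$$\sum_ik_i=\sum_{k\le K}\nu(k)\le k_0M+CK\ln\frac1\varepsilon+C\varepsilon^{-\beta}\sum_{k\le K}k^{-\beta/q}\le C\varepsilon^{-S}\ln\frac1\varepsilon .$$
On other signals, freeze the control as soon as the rule becomes undefined or this number would be exceeded. ∎

### 5.1. The proof of Theorem 2

(a) Put $\rho=\max\{\delta^{1/D},h^{1/(D+1)}\}$ and $M=\lfloor\rho^{-D}\rfloor$. Then $\delta\le\rho^D\le\tau\le2\rho^D$. Hence $h/\tau$, $\tau^\alpha$ and $\sigma$ are all at most $2\rho$. Since $D=\min\{p+\beta,D'\}$, the assertion follows from (6), using Lemma 6 if $q\ge p+\beta$ and Lemma 7 otherwise.

(b) Take $M=\lfloor1/\delta\rfloor$. The loss never exceeds $2L^2$, so it suffices to estimate it for large $M$. For $h=0$, the rule used in (a) with parameters $(\alpha,\Lambda)$ ensures
$$\tau\sum_i e_i\le E(\alpha,\Lambda):=C(\alpha,\Lambda)\,\psi(\tau^{1/D(\alpha)}).$$
The proofs show that $C(\cdot,\Lambda)$ can be taken locally bounded on $(0,1]\setminus\{1/q\}$. They also give the same bound when the rule is started at a later node.

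Let $\mathcal A=\{l/(qM):l=1,\dots,qM\}$. For integers $j\ge0$ and $0\le k\le\log_2M$, let $\alpha_{jk}$ be the least $a\in\mathcal A$ with $E(a,2^j)\le2^{-k}$. Omit the pair $(j,k)$ if there is no such $a$.

Run the rules with parameters $(\alpha_{jk},2^j)$ one after another, in nondecreasing order of $j-k$, keeping the same maps $\mu_i$. Abandon a rule when it becomes undefined or when its own sum $\tau\sum e_i$, which is observable, exceeds $2^{-k}$. Since $e_i\le2L$, it contributes at most $(1+2L)2^{-k}$ to the total sum. This feedback does not involve the true $\alpha$ or $\Lambda$.

Now let $v\in\mathbf V_{\alpha,\Lambda}$. Put $j^*=\lceil\log_2\Lambda\rceil$, and let $a$ be the largest element of $\mathcal A$ not exceeding $\alpha$. Then $\alpha-a\le\tau$, and $a=\alpha$ if $\alpha=1/q$. Hence $E(a,2^{j^*})\le C\psi(\tau^{1/D})$ for large $M$.

Let $k^*\le\log_2M$ be the largest integer with $E(a,2^{j^*})\le2^{-k^*}$. Then $2^{-k^*}\le C\psi(\tau^{1/D})$. Also $\alpha_{j^*k^*}\le\alpha$, so the rule for $(j^*,k^*)$, if reached, is never abandoned. Therefore
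$$\tau\sum_ie_i\le(1+2L)\sum_{j-k\le j^*-k^*}2^{-k}\le4(1+2L)2^{j^*-k^*}\le C\psi(\tau^{1/D}),$$
and (6) gives the assertion.

(c) For large $N$, apply Lemma 8 with $\varepsilon=(C_1\ln N/N)^{1/S}$ and a sufficiently large constant $C_1$. The number of switchings is then at most $N$, and the loss is at most $CN^{-1/S}\ln^2N$. For bounded $N$ a constant control suffices. ∎
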